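# A CRITICAL BATCH SIZE FOR TABULAR Q-LEARNING WITH SMALL TIME STEPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Baird (1993) found by simulation that Q-learning with the best constant learning rate is slower than advantage updating by a factor of order $1/\Delta t$. This report determines how much of such a factor can be removed by scheduling. The setting is a lookup table, a finite system with bounded jump rates, and independent transitions spread evenly over the state-action pairs. Learning rates and batch sizes are fixed in advance. The rates may range from zero to a small multiple of $1/\Delta t$. Accuracy is measured by the expected error in the values.

Two lower bounds are proved. The first applies to every system in which an optimal action has an alternative and can jump to a state of lower value. From an optimistic table, Q-learning needs order $\Delta t^{-2}$ transitions to reach a small fixed accuracy. This holds for all permitted learning rates if the batches are at most $c/\Delta t$, and for all batch sizes if the learning rates are bounded. The second gives the exact dependence on the accuracy for a three-state problem.

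Both bounds are attained. With batches of size $C/\Delta t$ and a long step on every third update, unmodified Q-learning needs only order $\Delta t^{-1}$ transitions, in a number of updates independent of $\Delta t$. A constant factor in the permitted batch size therefore changes the total amount of data required by a factor of order $1/\Delta t$.

## 1. INTRODUCTION

This report asks whether the slowness of tabular Q-learning at small time steps can be cured by a schedule chosen in advance. Section 2 defines the systems and schedules considered, and reviews earlier bounds. Section 3 gives a schedule with long steps and summarizes the results. Section 4 describes a three-state problem and a general class of problems that are difficult for Q-learning. Section 5 proves the lower bounds, which concern the expected error in the values. Section 6 proves matching upper bounds and compares them with advantage updating. Section 7 discusses implementation and the limits of the analysis.

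## 2. Q-LEARNING SYSTEMS

Consider a Markov decision process (MDP) with $N$ state-action pairs and time step $\Delta t$. Action $u$ in state $x$ yields reinforcement $R(x,u)$ and leads to $x'$ with probability $P(u,x,x')$. The discount over one step is written
$$\Gamma=\gamma^{\Delta t}=1-h .$$
For fixed $0<\gamma<1$, the number $h$ is of order $\Delta t$. It is assumed throughout that
$$|R(x,u)|\le h,\qquad P(u,x,x)\ge 1-\lambda h. \tag{1}$$
After the reinforcement is rescaled, a finite continuous-time system satisfies (1) with one $\lambda$ for all small $\Delta t$. Define
$$\Lambda=1+\lambda,\qquad L=\frac{1}{16\Lambda h},$$
and assume that $h$ is small enough to make $L\ge1$. The number $L$ will be the largest learning rate permitted.

The maximum norm is denoted by $\|\cdot\|$. Optimal functions carry a star, and (1) gives $\|V^*\|\le1$. Write $P_uf(x)=\sum_{x'}P(u,x,x')f(x')$, and let $P_\pi$ be the transition matrix of a policy $\pi$. From (1),
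$$\|I-\Gamma P_\pi\|\le2\Lambda h,\qquad |P_uf(x)-P_{u'}f(x)|\le2\lambda h\|f\|. \tag{2}$$
Also, for $0\le\alpha\le L$,
$$I-\alpha(I-\Gamma P_\pi)\ \text{ is nonnegative, with row sums }1-\alpha h\text{ and diagonal at least }1-\alpha\Lambda h. \tag{3}$$

The learning system stores a table $Q_t$, whose values are $V_t(x)=\max_uQ_t(x,u)$. Initially $Q_0(x,u)=V_0(x)$, where $\|V_0\|\le2$.

Update $t$ uses a *batch* of $B_t$ transitions $(x_i,u_i,x_i')$, which are independent of each other and of the past. The pair $(x_i,u_i)$ has a prescribed distribution, and the average of these $B_t$ distributions is uniform. The update is
$$Q_{t+1}(x,u)=Q_t(x,u)+\frac{N\alpha_t}{B_t}\sum_{i:(x_i,u_i)=(x,u)}\delta_i,\qquad \delta_i=R(x_i,u_i)+\Gamma V_t(x_i')-Q_t(x_i,u_i). \tag{4}$$
With $B_t=1$, this is ordinary Q-learning (Watkins and Dayan, 1992) on a random pair, with step size $N\alpha_t$. A batch is *synchronous* if it contains every pair equally often.

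Let $\mathbb E_t$ denote expectation given the history before update $t$. Let $\mathcal TQ(x,u)=R(x,u)+\Gamma P_uV(x)$, where $V=\max_uQ$. Then
$$\mathbb E_tQ_{t+1}=Q_t+\alpha_t(\mathcal TQ_t-Q_t). \tag{5}$$

A *schedule* consists of the number of updates $T$, the learning rates $\alpha_t\in[0,L]$, the batch sizes, and the distributions of the pairs. It may be tuned to the MDP, the time step and the desired accuracy, but it may not depend on the sampled transitions. Its *cost* is $n=\sum_{t<T}B_t$. Its *error* is $\mathbb E\|V_T-V^*\|$. The letters $c$ and $C$ denote positive constants that never depend on $h$, on the accuracy, or on the schedule.

Baird (1993) argued that the Q values in a state become indistinguishable as $\Delta t$ decreases. He measured a learning time of about $10/\Delta t$ on a deterministic regulator with quadratic function approximation. Tallec, Blier, and Ollivier (2019) proved that the Q function collapses to the value function. Neither work gives a lower bound on the cost of learning.

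The closest earlier lower bound is that of Li, Cai, Chen, Wei, and Chi (2024). In the present units, they show that synchronous Q-learning, started from zero on a particular four-state MDP, has mean squared error at least $c/(h^2T\log^2T)$ for large $T$. Their learning rate is at most one, and is either constant or of the form $1/(1+c'ht)$. Salgia and Chi (2024) give related bounds for federated Q-learning. The cause is the upward bias of a maximum of noisy estimates (Thrun and Schwartz, 1993). The lower bounds below rest on the same bias, and the use of two identical actions in section 4 is taken from Li et al. The new bounds cover arbitrary schedules, including rates far above one. They lose no logarithm, and Theorem 1 applies to each system in a broad class, with no need for tied actions.

The cost can be lowered by changing the update rule. Variance reduction does so for general MDPs (Wainwright, 2019b). Over-relaxation exploits (3) directly (Reetz, 1973; Kamanchi, Diddigi, and Bhatnagar, 2020). Other methods enlarge the differences between actions or store a separate value (Bellemare et al., 2016; Lee, 2026; Saha et al., 2026). The question here is what can be done without changing update (4).

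## 3. THE LONG-STEP SCHEDULE

When $h$ is small, the differences between the entries in a state settle quickly, and their common level moves slowly. A known remedy for two such time scales is to take a few short steps and then a long one. It has been used for stiff differential equations (Gear and Kevrekidis, 2003) and for gradient descent (Oymak, 2021). The following schedule combines this idea with the large batches of phased Q-learning (Kearns and Singh, 1999).

> **Long-step schedule**
>
> Choose $a\in[1,L]$ and a small constant $b>0$. For cycles $k=0,1,2,\dots$, set $\varepsilon_k=3(1-ah/2)^k$, and use batches of size $1/(hb^2\varepsilon_k^2)$, rounded up to a multiple of $N$.
>
> SETTLE: perform update (4) twice with learning rate $1$.
>
> ADVANCE: perform update (4) once with learning rate $a$.

Table 1 shows that neither ingredient changes the order of the cost without the other.

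**Table 1. Least cost of reaching a small fixed error**

| Method | Learning rates | Batch sizes | Cost | Theorems |
|---|---|---|---|---|
| Q-learning | at most $L$ | at most $c/h$ | $\Theta(h^{-2})$ | 1, 4 |
| Q-learning | at most $1$ | unrestricted | $\Theta(h^{-2})$ | 1, 4 |
| Q-learning | at most $a$, where $1\le a\le L$ | at most $C/h$ | $\Theta(a^{-1}h^{-2})$ | 1, 3 |
| Q-learning | at most $L$ | at most $C/h$ | $\Theta(h^{-1})$ | 1, 3 |
| Advantage updating, learning updates only | as in Theorem 4, with $w=L$ | $1$ | $O(h^{-1})$ | 4 |

The table holds for small $h$, for each system with a setback (section 4), started from an optimistic table. On the three-state problem it holds for every small error $\varepsilon$, with all costs and both batch limits multiplied by $\varepsilon^{-2}$ (Theorem 2).

## 4. A THREE-STATE PROBLEM

The three-state problem has states $z$, $+$ and $-$, each with two identical actions. States $+$ and $-$ are absorbing and yield reinforcement $h$ and $-h$. State $z$ yields no reinforcement. It moves to each absorbing state with probability $h/2$, and otherwise remains unchanged. Thus
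$$N=6,\qquad\lambda=1,\qquad V^*(z)=0,\qquad V^*(\pm)=\pm1 .$$

A perturbation of this problem limits all algorithms, by the usual two-point argument (compare Azar, Munos, and Kappen, 2013). Let $s=10\varepsilon\le1/2$, and change the two jump probabilities to $h(1+s)/2$ and $h(1-s)/2$, in either order. Then $V^*(z)=\pm\Gamma s/(1+\Gamma)$, which has magnitude at least $4\varepsilon$. An estimate with expected error at most $\varepsilon$ in both cases identifies the order with probability at least $3/4$. Each transition contributes at most $3hs^2$ to the relative entropy between the two cases. Pinsker's inequality therefore gives
$$n\ge\frac1{600\,h\varepsilon^2}. \tag{6}$$

The feature of the three-state problem that slows Q-learning is common. For $0<\ell\le1$, an MDP is said to have a *setback of size $\ell$* at $z$ if there are an optimal action $u^*$ in $z$, another action $u^\circ$ in $z$, and a state $z'$ such that
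$$P(u^*,z,z')\ge\ell h,\qquad V^*(z')\le V^*(z)-\ell. \tag{7}$$
Nothing is required of $u^\circ$.

For example, suppose that a finite continuous-time system has at least two actions and a unique optimal policy. Suppose also that the optimal value is not constant on some recurrent class of that policy. A cycle through two states of different value must contain a downward jump. As $\Delta t$ goes to zero, the values of the finitely many policies converge, so the same policy is eventually optimal. The jump probabilities, divided by $\Delta t$, converge to the jump rates. Hence (7) holds with one $\ell$ for all small $\Delta t$.

## 5. LOWER BOUNDS FOR SMALL TIME STEPS

A sampled setback lowers the entry for $u^*$ by an amount of order $\alpha_t/B_t$. The other entries in that state are typically only of order $h$ below it. If $\alpha_t/B_t$ is much larger than $h$, another entry becomes the maximum, and the stored value registers little of the setback. The proofs show that the resulting bias cannot be scheduled away.

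Fix an optimal policy $\pi^*$, and define
$$X_t(x)=Q_t(x,\pi^*(x))-V^*(x),\qquad Y_t(x)=V_t(x)-Q_t(x,\pi^*(x))\ge0 .$$
Then $V_t-V^*=X_t+Y_t$. Put $\Xi_t=\|X_t\|+\|Y_t\|$. The first step is to find a final stretch of the schedule during which these quantities are small.

**Lemma 1.** Suppose that $V_0\ge V^*$, that $V_0(z)\ge V^*(z)+\ell$ in some state $z$, and that a schedule has error at most $\varepsilon\le\ell/2$. Then $\mathbb EV_t\ge V^*$ for all $t$. There is also a window $\mathcal W=\{\tau,\dots,T-1\}$ with $L\le\sum_{\mathcal W}\alpha_t\le2L$ such that, in every state $x$,
$$\mathbb EX_\tau(x)\le2\varepsilon,\qquad \mathbb EY_T(x)\le\varepsilon,\qquad \sum_{\mathcal W}\alpha_t\,\mathbb EY_t(x)\le2\varepsilon, \tag{8}$$
and
$$\sum_{\mathcal W}\alpha_th\,\mathbb E\Xi_t\le N\varepsilon. \tag{9}$$

**Proof:**

Let $M_t=I-\alpha_t(I-\Gamma P_{\pi^*})$. Equation (5) gives
$$\mathbb E_tX_{t+1}=M_tX_t+\alpha_t\Gamma P_{\pi^*}Y_t. \tag{10}$$
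By (3) and induction, $\mathbb EX_t\ge0$. Hence $\mathbb EV_t\ge V^*$, and both $\mathbb EX_T(x)$ and $\mathbb EY_T(x)$ are at most $\varepsilon$. Keeping only the diagonal terms in the expectation of (10),
$$\mathbb EX_{t+1}(x)\ge(1-\alpha_t\Lambda h)\,\mathbb EX_t(x)+\tfrac{15}{16}\alpha_t\,\mathbb EY_t(x). \tag{11}$$

If the sum of all the learning rates were below $L$, then (11) would give $\mathbb EX_T(z)\ge15\ell/16>\varepsilon$. So there is a last index $\tau$ with $\sum_{t\ge\tau}\alpha_t\ge L$, and this sum is at most $2L$. Any product of factors $1-\alpha_t\Lambda h$ over part of the window is at least $7/8$. Iterating (11) from $\tau$ to $T$ proves (8).

For $t\in\mathcal W$, let $M=M_{T-1}\cdots M_t$. Iterating (10) gives $\mathbb E_tX_T=MX_t+G$, where $G\ge0$. Since $M\,\mathbb EX_t\ge0$, each component of $\mathbb EG$ is at most $\varepsilon$. Also $\mathbb E\|X_T\|\le\varepsilon+\mathbb E\|Y_T\|\le(1+N)\varepsilon$. Therefore $\mathbb E\|MX_t\|\le3N\varepsilon$.

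By (2), $\|M-I\|\le e^{1/4}-1<1/2$, so $\mathbb E\|X_t\|\le6N\varepsilon$. The left side of (9) is then at most $12LhN\varepsilon+2hN\varepsilon\le N\varepsilon$. □

**Theorem 1.** For each $N$, $\lambda$ and $\ell$ there is a $c>0$ with the following property. A schedule has cost
$$n\ge\frac{c}{\bar\alpha\,h^2}$$
if:

(1) The MDP has a setback of size $\ell$ at $z$, and $h\le c$.

(2) The initial table is optimistic: $V_0\ge V^*$ and $V_0(z)\ge V^*(z)+\ell$.

(3) The error of the schedule is at most $c$.

(4) $\bar\alpha\ge1$, and $\alpha_t\le\bar\alpha$ on every update with $B_t>c/h$.

In particular, $n\ge c/h^2$ whenever no batch exceeds $c/h$, whatever learning rates in $[0,L]$ are used.

**Proof:**

Take $\pi^*(z)=u^*$. Assume that $h\le\ell/12$ and that the error is at most $\varepsilon$, a small constant to be chosen from $N$, $\lambda$ and $\ell$. All sums over $t$ are over the window of Lemma 1. Define
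$$D_t=Q_t(z,u^\circ)-Q_t(z,u^*).$$
Its positive part satisfies $D_t^+\le Y_t(z)$. By (2) and (5),
$$\mathbb E_tD_{t+1}=(1-\alpha_t)D_t+\alpha_td_t,\qquad |d_t|\le2\Lambda h(1+\Xi_t). \tag{12}$$

*Step 1: the entry for $u^\circ$ is not far behind.* First, $\mathbb EQ_t(z,u^\circ)\ge-1$ for all $t$. This holds initially. An update with $\alpha_t\le1$ preserves it, by (5) and $\mathbb EV_t\ge-1$. If $\alpha_t>1$, then $Q_t(z,u^\circ)\le V_t(z)$ gives
$$\mathbb E_tQ_{t+1}(z,u^\circ)\ge\alpha_tR(z,u^\circ)+(1-\alpha_t)V_t(z)+\alpha_t\Gamma P_{u^\circ}V_t(z).$$
By (3), the expectation of the right side is at least $-\alpha_th-(1-\alpha_th)=-1$.

It follows from (8) that $\mathbb ED_\tau\ge-2-2\varepsilon$ and $\mathbb ED_T\le\varepsilon$. Summing (12) and using (9),
$$\sum\alpha_t\mathbb ED_t=\mathbb ED_\tau-\mathbb ED_T+\sum\alpha_t\mathbb Ed_t\ge-\tfrac94-(3+2\Lambda N)\varepsilon .$$
Since $\sum\alpha_t\mathbb ED_t^+\le2\varepsilon$, the negative parts satisfy, for small $\varepsilon$,
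$$\sum\alpha_t\,\mathbb ED_t^-\le3. \tag{13}$$

Set $K_1=192\Lambda$. Let $\mathcal G_t$ be the event that
$$\Xi_t\le\ell/8,\qquad Y_t(z)\le h,\qquad D_t\ge-K_1h .$$
Markov's inequality, with (8), (9) and (13), gives
$$\sum\alpha_th\Pr(\mathcal G_t^c)\le\frac{8N\varepsilon}{\ell}+2\varepsilon+\frac3{K_1}\le C\varepsilon+\frac{Lh}4. \tag{14}$$

*Step 2: the effect of a sampled setback.* Set $K=32K_1/\ell$, and let $j_t=N\alpha_t/B_t$ be the weight of one transition. Call update $t$ *coarse* if
$$j_t\ge Kh\quad\text{and}\quad B_t\le\frac N{2Kh}.$$
Fix a coarse update and a history in $\mathcal G_t$. Write $D_{t+1}=D_t+j_t\sum_iZ_i$. Here $Z_i=\delta_i$ if draw $i$ is at $(z,u^\circ)$, $Z_i=-\delta_i$ if it is at $(z,u^*)$, and $Z_i=0$ otherwise.

On $\mathcal G_t$, $\|V_t\|\le2$. At both of these pairs, therefore,
$$|\mathcal TQ_t-Q_t|\le(h+4\Lambda h)+(h+K_1h)\le2K_1h .$$
Hence $\sum_i|\mathbb E_tZ_i|\le4K_1hB_t/N\le\ell/16$. On the transition $(z,u^*,z')$, the variable $Z_i$ takes the value
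$$\zeta=Q_t(z,u^*)-R(z,u^*)-\Gamma V_t(z')\ge\ell-2\Xi_t-3h\ge\ell/2 .$$

Let $q_i$ be the probability that draw $i$ is this transition. Then
$$m=\sum_iq_i=\frac{B_t}{N}P(u^*,z,z')\le\frac{\lambda}{2K}\le\frac12 .$$
Let $\mathcal A$ be the event that the batch contains the transition, and let $p_i=\prod_{k\ne i}(1-q_k)\ge1-m$. Conditioning on the other draws gives
$$\mathbb E_t[\mathbf 1_{\mathcal A}Z_i]=p_iq_i\zeta+(1-p_i)\,\mathbb E_tZ_i .$$
The sum over $i$ is at least $m\ell/4-m\ell/16$. Since $\mathcal A$ has probability at most $m$,
$$\mathbb E_t[\mathbf 1_{\mathcal A}(D_t-h)]\ge-2K_1hm\ge-j_tm\ell/16 .$$

Define $F(y)=(y-h)^+$. Then $F(D_t)=0$ on $\mathcal G_t$, and
$$\mathbb E_tF(D_{t+1})\ge\mathbb E_t[\mathbf 1_{\mathcal A}(D_{t+1}-h)]\ge\frac{j_tm\ell}8\ge\frac{\ell^2}8\alpha_th. \tag{15}$$

*Step 3: summation.* On every update and every history,
$$\mathbb E_tF(D_{t+1})-F(D_t)\ge-3\Lambda\alpha_tY_t(z)-2\Lambda\alpha_th\,\Xi_t. \tag{16}$$
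This is immediate if $D_t\le h$. Otherwise it follows from $F(y)\ge y-h$, equation (12), and $h<D_t\le Y_t(z)$.

Use (15) where it applies and (16) elsewhere. Since $\mathbb EF(D_T)\le\varepsilon$ and $F\ge0$, inequalities (8) and (9) give
$$\frac{\ell^2}8\sum_{\text{coarse}}\alpha_th\Pr(\mathcal G_t)\le(1+6\Lambda+2\Lambda N)\varepsilon .$$
Together with (14), this shows that $\sum_{\text{coarse}}\alpha_th\le Lh/4+C\varepsilon$. The number $Lh=1/(16\Lambda)$ is a constant, so $\varepsilon$ can be chosen to make $\sum_{\text{coarse}}\alpha_t\le L/2$.

The learning rates of the remaining updates in the window therefore total at least $L/2$. Each of these updates has $\alpha_t<KhB_t/N$ or $B_t>N/(2Kh)$. If $c\le N/(2K)$, then $\alpha_t\le2K\bar\alpha hB_t/N$ in both cases. Hence
$$n\ge\frac{NL}{4K\bar\alpha h}=\frac{N}{64\Lambda K\,\bar\alpha h^2}.\qquad\square$$

For the usual learning rates, the failure is not due to rare events. Suppose that $B_t=1$ and $N\alpha_t\le1$, or that the batches are synchronous and $\alpha_t\le1$. Then every entry stays in $[-2,2]$. An expected error above $c$ thus implies an error above $c/2$ with probability at least $c/6$.

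The next theorem gives the dependence on the accuracy.

**Theorem 2.** There is an absolute constant $c>0$ with the following property. On the three-state problem with $h\le1/32$, a schedule has cost
$$n\ge\frac{c}{\bar\alpha\,h^2\varepsilon^2}$$
if:

(1) Either $V_0(z)=1$ and $V_0(\pm)=\pm1$, or else $V_0=0$ and all batches are synchronous.

(2) The error of the schedule is at most $\varepsilon$, where $0<\varepsilon\le c$.

(3) $\bar\alpha\ge1$, and $\alpha_t\le\bar\alpha$ on every update with $B_t>c/(h\varepsilon^2)$.

**Proof:**

Here $L=1/(32h)$. For the first initial table, Lemma 1 applies, and the entries of the absorbing states never change.

For the zero table, $V_t(\pm)=\pm f_t$, where $1-f_t=\prod_{k<t}(1-\alpha_kh)$. Since $1-f_T\le\varepsilon$, the learning rates total at least $(1-\varepsilon)/h\ge L$. Define the window as in Lemma 1. Within it, $1-f_t\le\varepsilon/(1-2Lh)\le1/4$. The errors of the two absorbing states cancel in row $z$ of (10). Thus $\mathbb EX_t(z)\ge0$, and (11) and (8) hold at $z$.

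In both cases, then, (8) holds at $z$, and $V_t(\pm)=\pm f_t$ with $f_t\ge3/4$ throughout the window.

Let $D_t$ be the difference of the two entries in $z$, so that $Y_t(z)=D_t^+$. The actions are identical, so $\mathbb E_tD_{t+1}=(1-\alpha_t)D_t$ and $\mathbb ED_t=0$. By (8),
$$\mathbb E|D_T|\le2\varepsilon,\qquad\sum_{\mathcal W}\alpha_t\,\mathbb E|D_t|\le4\varepsilon. \tag{17}$$

Fix an update in the window. Give each draw that leaves $z$ a score of $\pm1$, equal to the sign of its destination times the sign with which its action enters $D_t$. Give all other draws the score zero, and let $J$ be the total. The scores are independent and symmetric, so
$$m=\mathbb EJ^2=B_th/3,\qquad \mathbb EJ^4\le m+3m^2 .$$
Hölder's inequality gives $\mathbb E|J|\ge m/\sqrt{1+3m}$.

By (4), $D_{t+1}=D'+(6\alpha_t\Gamma f_t/B_t)J$. Here $D'$ depends only on the history, the pairs drawn, and which draws jump. Given this information, $J$ is symmetric. Therefore
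$$\mathbb E_t[\operatorname{sign}(J)D_{t+1}]=\frac{2h\alpha_t\Gamma f_t}{m}\,\mathbb E|J|\ge\frac{\alpha_th}{\sqrt{1+B_th}} .$$

Put $\eta=1280\varepsilon$ and $\theta=\eta h$, and take $c$ small enough that $\eta^2\le1/8$. Call the batch *small* if $B_th\eta^2\le1/8$. For a small batch, define $S=\eta\sqrt{1+B_th}\,\operatorname{sign}(J)$. Then
$$|S|\le\tfrac12,\qquad \mathbb E_tS=0,\qquad \mathbb E_t[SD_{t+1}]\ge\theta\alpha_t,\qquad \mathbb E_tS^2\le2\eta^2hB_t. \tag{18}$$
The last bound uses $\Pr(J\ne0)\le\min(1,m)$ and $(1+3m)\min(1,m)\le4m$.

Now define
$$F(y)=\max_{|s|\le1}\,(sy-\theta s^2),$$
so that $0\le F(y)\le|y|$. Let $s_0$ attain the maximum at $y=D_t$. Using $s_0$ at $y=D_{t+1}$ gives, on every update,
$$\mathbb E_tF(D_{t+1})\ge F(D_t)-\alpha_t|D_t|. \tag{19}$$
For a small batch,
$$\mathbb E_tF(D_{t+1})\ge F(D_t)-2\alpha_t|D_t|+\theta\,(\alpha_t-2\eta^2hB_t). \tag{20}$$
If $|D_t|>\theta$, this follows from (19). If $|D_t|\le\theta$, then $|s_0|\le1/2$, so $s_0+S$ may be used at $y=D_{t+1}$, and (18) gives (20).

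Summing (19) and (20) over the window and applying (17),
$$\sum_{\text{small}}(\alpha_t-2\eta^2hB_t)\le\frac{10\varepsilon}{\theta}=\frac L4 .$$
For $c$ small, every other update satisfies $\alpha_t\le\bar\alpha\le8\bar\alpha\eta^2hB_t$. The learning rates in the window total at least $L$, so $3L/4\le8\bar\alpha\eta^2hn$. This is the stated bound. □

To compare with Li et al. (2024), rescale the reinforcement to lie in $[-1,1]$, and let $\varepsilon'=\varepsilon/h\le c/(1-\Gamma)$ be the rescaled error. Theorem 2 says that synchronous Q-learning from zero, with one transition per pair, needs order $(1-\Gamma)^{-4}\varepsilon'^{-2}$ updates under every deterministic sequence of learning rates in $[0,L]$.

## 6. CONVERGENCE WITH LONG STEPS

The lower bounds leave room for a speedup only when long steps are taken on large batches. The schedule of section 3 obtains all of the speedup that they allow. It needs neither a setback nor an optimistic table.

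**Theorem 3.** There are constants $b$, $c$ and $C$, depending only on $N$ and $\lambda$, with the following property. The long-step schedule, stopped at a suitable time fixed in advance, ensures that
$$\mathbb E\|V_T-V^*\|\le\varepsilon,\qquad \mathbb E\|(Q_T-V_T)-(Q^*-V^*)\|\le\varepsilon h, \tag{21}$$
and that the greedy policy loses at most $\varepsilon$ in expectation, if:

(1) $h\le c$ and $0<\varepsilon\le1$.

(2) $1\le a\le L$.

It uses at most $C\ln(2/\varepsilon)/(ah)$ updates, its batches are at most $C/(h\varepsilon^2)$, and its cost is at most $C/(ah^2\varepsilon^2)$.

**Proof:**

For a table $Q$, define
$$\bar\delta=\mathcal TQ-Q,\qquad H=\max_u\mathcal TQ-V,\qquad v=\|V-V^*\|,\qquad s=\max_{x,u,u'}|\bar\delta(x,u)-\bar\delta(x,u')|.$$
The number $H(x)=\max_u(Q+\bar\delta)-\max_uQ$ lies between the least and greatest values of $\bar\delta(x,\cdot)$. Also
$$H(x)=\max_u\big[Q^*(x,u)-V^*(x)+(\Gamma P_u-I)(V-V^*)(x)\big].$$
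With (2) and (3), these facts give, for $0\le\alpha\le L$,
$$|\bar\delta(x,u)-H(x)|\le s,\qquad \|H\|\le2\Lambda hv,\qquad \|V+\alpha H-V^*\|\le(1-\alpha h)v. \tag{22}$$

Write an update as $Q'=Q+\alpha(\bar\delta+\xi)$, and use primes for quantities after the update. By (1), the variance of $V(x')$ at any pair is at most $4\lambda h\|V\|^2$. Independence of the draws gives, in the Euclidean norm,
$$\mathbb E_t\|\xi\|_2^2\le\frac{N^2}{B}\big(\|\bar\delta\|^2+4\lambda h\|V\|^2\big).$$
During cycle $k$, therefore,
$$\mathbb E_t\|\xi\|\le Cb\varepsilon_k\big(\sqrt h\,s+h(1+v)\big). \tag{23}$$

If $\alpha=1$, then $Q'=\mathcal TQ+\xi$. Hence $\|V'-V-H\|\le\|\xi\|$ and $\bar\delta'=\Gamma P_u(V'-V)-\xi$. By (2) and (22),
$$v'\le v+\|\xi\|,\qquad s'\le C(h^2v+\|\xi\|). \tag{24}$$
If $\alpha=a$, then $\|V'-V-aH\|\le a(s+\|\xi\|)$ and $\bar\delta'=(1-a)\bar\delta+\Gamma P_u(V'-V)-a\xi$. Thus
$$v'\le(1-ah)v+a(s+\|\xi\|),\qquad s'\le Ca(h^2v+s+\|\xi\|). \tag{25}$$

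It will be shown by induction that, at the start of cycle $k$,
$$\mathbb Ev\le\varepsilon_k,\qquad \mathbb Es\le4\Lambda ah. \tag{26}$$
This holds for $k=0$, because $Q_0$ does not depend on the action and $\|V_0\|\le2$. Below, $b\le1/3$, the constants do not depend on $b$, and $h\le ah\le1$ is used repeatedly.

On the first update of the cycle, (23) gives $\mathbb E\|\xi\|\le Cb\varepsilon_k(ah\sqrt h+h)$. This is at most $Cb\varepsilon_kah$, and also at most $C\sqrt h$. After that update, by (24),
$$\mathbb Ev\le(1+Cbah)\varepsilon_k,\qquad \mathbb Es\le C\sqrt h .$$
On the second update, (23) now gives $\mathbb E\|\xi\|\le Cb\varepsilon_kh$. After it,
$$\mathbb Ev\le(1+Cbah)\varepsilon_k,\qquad \mathbb Es\le C(h+b)h\varepsilon_k. \tag{27}$$
The same bound on $\xi$ holds on the third update. After it, by (25),
$$\mathbb Ev\le\big(1-ah+C(h+b)ah\big)\varepsilon_k,\qquad \mathbb Es\le C(h+b)ah\,\varepsilon_k .$$
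Choosing $b$ and $c$ so that $C(h+b)\le1/2$ proves (26) for $k+1$.

Stop after the second update of the first cycle with $\varepsilon_k\le\varepsilon/(4\Lambda)$. By (27), $\mathbb Ev\le2\varepsilon_k$ and $\mathbb Es\le h\varepsilon_k$. The identity
$$Q-V=(\mathcal TQ-\max_u\mathcal TQ)-(\bar\delta-H),$$
together with (2) and (22), gives $\|(Q-V)-(Q^*-V^*)\|\le2\lambda hv+s$. This proves (21).

A policy $\pi$ loses at most $\max_x[V^*(x)-Q^*(x,\pi(x))]/h$. Since $Q-V$ vanishes on greedy actions, (21) also bounds the loss of the greedy policy.

The last $\varepsilon_k$ is at least $\varepsilon/(8\Lambda)$, which bounds the batch size and the number of cycles. The cost is at most $C\sum_k1/(h\varepsilon_k^2)$. Read backward, this is a geometric series with ratio $(1-ah/2)^2$, so it is at most $C/(ah^2\varepsilon^2)$. □

With $a=L$, the number of updates is $O(\ln(2/\varepsilon))$, independent of $\Delta t$. The cost is $O(1/(h\varepsilon^2))$, which by (6) is the best possible worst-case order in $h$ and $\varepsilon$ for any algorithm.

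It remains to treat single transitions. For a constant $w\ge1$, consider the update
$$Z(x,u)\longleftarrow Z(x,u)+N\alpha_t\big[V(x)-Z(x,u)+w\big(R(x,u)+\Gamma V(x')-V(x)\big)\big], \tag{28}$$
where $V=\max_uZ$ and $Z_0(x,u)=V_0(x)$. For $w=1$, this is Q-learning.

For general $w$, it is the pair of learning updates of Baird (1993), with advantage learning rate $N\alpha_t$, value learning rate $w\Delta t\,N\alpha_t$, and no normalization. Indeed, those updates leave $V-w\Delta t\,A_{\max}$ unchanged, so the table $Z=V+w\Delta t\,(A-A_{\max})$ follows (28). The same update is studied by Kamanchi et al. (2020). The following bound uses a standard argument and is included to complete Table 1.

**Theorem 4.** There are constants $C_0$ and $C$, depending only on $N$ and $\lambda$, such that $n$ applications of update (28) ensure $\mathbb E\|V_n-V^*\|\le C/\sqrt{wh^2n}$ if:

(1) $1\le w\le L$.

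(2) Each update uses one independent transition from a uniformly chosen pair.

(3) $\alpha_t=1/(wh(t+t_0))$, where $t_0=\lceil C_0/(wh^2)\rceil$.

The proof is in Appendix A.

## 7. IMPLEMENTATION ISSUES

A batch of order $1/\Delta t$ transitions represents a fixed amount of physical time. At fixed accuracy, the critical batch size is therefore, up to constant factors, the size at which a batch begins to contain jumps. The long-step schedule needs only $N$, $h$, $\varepsilon$ and a bound on $\lambda$. It does not remove the need to store Q values to a precision finer than $h$, so Baird's concern about approximation error still applies.

The lower bounds concern values, and do not exclude a correct greedy policy based on incorrect values. They do not cover learning rates that are negative, exceed $L$, or depend on the data, as rates based on random visit counts do. Sampling along a single trajectory is not analyzed. Neither is function approximation, so the theorems do not apply to Baird's regulator simulation itself. The dependence of the constants on $N$, $\lambda$ and $\ell$ has not been optimized.

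## 8. CONCLUSION

Consider a finite system with a setback, an optimistic table, independent and evenly spread samples, and a small fixed error in the values. With single transitions, the learning updates of advantage updating use less data than Q-learning by a factor of at least order $1/\Delta t$. This holds against every schedule fixed in advance with rates in $[0,L]$. By Theorem 4 and inequality (6), no algorithm can gain more than this order in the worst case.

The factor survives long steps alone and large batches alone. When the two are combined, unmodified Q-learning attains the optimal worst-case order in both the time step and the accuracy.

## APPENDIX A: PROOF OF THEOREM 4

The proof separates the accumulated noise from the contraction, as in Wainwright (2019a). Let
$$\mathcal T_wZ(x,u)=V(x)+w\big(R(x,u)+\Gamma P_uV(x)-V(x)\big).$$
By (3), this is a contraction with modulus $1-wh$. Its fixed point $Z^*=V^*+w(Q^*-V^*)$ satisfies $\max_uZ^*=V^*$ and $\|Z^*\|\le1$.

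Write $Z_{t+1}=(1-\alpha_t)Z_t+\alpha_t(\mathcal T_wZ_t+\xi_t)$, where $\mathbb E_t\xi_t=0$. Note that $\alpha_t\le h/C_0$. Define
$$W_0=0,\qquad W_{t+1}=(1-\alpha_t)W_t+\alpha_t\xi_t,\qquad U_t=Z_t-Z^*-W_t .$$
The contraction gives $\|U_{t+1}\|\le(1-\alpha_twh)\|U_t\|+\alpha_t\|W_t\|$, or equivalently
$$(t+t_0)\|U_{t+1}\|\le(t+t_0-1)\|U_t\|+\frac{\|W_t\|}{wh}. \tag{29}$$

Let $[f]=(\mathbb E\|f\|^2)^{1/2}$ and $\omega_t=\mathbb E\|W_t\|_2^2$. Suppose inductively that $[V_k]\le5$ for all $k\le t$, which is true for $t=0$.

The table $Z_k-W_k$ is a convex combination, with fixed weights, of $Z_0$ and the tables $\mathcal T_wZ_i$ for $i<k$. Within a state, the entries of $Z_0$ agree, and those of $\mathcal T_wZ_i$ differ by at most $2wh(1+\lambda\|V_i\|)$. Also $\|\mathcal T_wZ_k-V_k\|\le wh(1+2\Lambda\|V_k\|)$. Hence
$$[\mathcal T_wZ_k-Z_k]\le Cwh+2[W_k].$$
The variance bound used for (23) then gives $\mathbb E\|\xi_k\|_2^2\le C_1(w^2h+\omega_k)$, where $C_1$ depends only on $N$ and $\lambda$.

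Choose $C_0\ge18(1+C_1)$. For $k\le t$,
$$\omega_{k+1}=(1-\alpha_k)^2\omega_k+\alpha_k^2\,\mathbb E\|\xi_k\|_2^2\le(1-\tfrac32\alpha_k)\,\omega_k+C_1\alpha_k^2w^2h .$$
Since $\alpha_{k+1}\ge(1-\alpha_k)\alpha_k$, it follows for $k\le t+1$ that
$$\omega_k\le2C_1\alpha_kw^2h=\frac{2C_1w}{k+t_0}.$$

Sum (29), use $\|U_0\|\le3$ and $wh\le1$, and add $[W_{t+1}]$. This gives
$$[Z_{t+1}-Z^*]\le\frac{3t_0}{t+t_0}+3\sqrt{\frac{2C_1}{wh^2(t+t_0)}}\le4\sqrt{\frac{t_0}{t+t_0}} .$$
In particular $[V_{t+1}]\le5$, which completes the induction. Taking $t=n-1$ gives
$$\mathbb E\|V_n-V^*\|\le4\sqrt{t_0/n}\le\frac{C}{\sqrt{wh^2n}}.\qquad\square$$
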